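\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\title{Stable Universal Approximation and the Width\\ of the Distributional Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional neural network sees a measure only through the integral of a finite list $\Phi$ of test functions. If these are smooth, they determine a measure with $k$ atoms with H\"older exponent at most $1/(2k-1)$, however many are used. We show that Lipschitz test functions remove this loss at almost linear cost. On every compact metric space of finite upper box dimension $d$, and for every $\theta<1$, there are $k^{1+o(1)}$ Lipschitz test functions such that
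\[
W_1(\mu,\nu)\le C\Big|\int\Phi\,d\mu-\int\Phi\,d\nu\Big|^\theta
\]
for every probability measure $\mu$ with at most $k$ atoms and every probability measure $\nu$. The atoms need not be separated, and one list serves at all resolutions. When $\nu$ also has at most $k$ atoms, the best exponent attainable with $N\ge4k(d+1)$ Lipschitz test functions is $1-\Theta(kd/N)$, for $k\ge2$ and on every such space with $d>0$. The same law holds for deep sets. We obtain networks of fixed pooled width that give valid upper and lower bounds for a Lipschitz functional at every belief state, and we show that learning the test functions does not improve the order of the trade-off between width and conditioning.
\end{abstract}

\section{Introduction}

Many neural networks now take a measure as their input. Zaheer et al.\ \cite{zaheer} process a set by summing features of its elements. Ma et al.\ \cite{ma} summarize the weighted particles of a filter by values of a moment generating function. Kouritzin and Richard \cite{KR} place both constructions in one topological framework and prove universal approximation when the test functions strongly separate points. For probability measures, their architecture is the following.

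\begin{definition}[Distributional Neural Network]
Given bounded continuous \emph{test functions} $\Phi=(g_1,\dots,g_N)\colon E\to\R^N$ and an \emph{output network} $f\colon\R^N\to\R$, the associated \emph{distributional neural network} is
\[
\mu\mapsto f(\Phi^*\mu),\qquad \Phi^*\mu=\int_E\Phi\,d\mu .
\]
We call $N$ its \emph{width}.
\end{definition}

The theorems of \cite{KR} bound neither $N$ nor the sensitivity of $f$. Both matter, since $\Phi^*\mu$ carries sampling and rounding error. This paper studies how many test functions are needed before nearby values of $\Phi^*$ force nearby measures.

Earlier work mostly concerns injectivity. Wagstaff et al.\ \cite{wagstaff} show that width $k$ is necessary and sufficient for universality on sets of $k$ real numbers. For $k$ points of $\R^d$, Dym and Gortler \cite{DG} and Amir et al.\ \cite{amir} give injective encoders of width $2kd+1$, and Syed, Nambiar and Siegel \cite{SNS} prove that width $d(k-1)$ is necessary. Kalai and Wigderson \cite{KW} construct neighborly embeddings, which distinguish each $k$-atomic probability measure from \emph{all} other probability measures, with $2k(k-1)d$ polynomials.

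The results on stability are largely negative. Amir et al.\ \cite{amir} prove that these sum encoders are not bi-Lipschitz. Davidson and Dym \cite{DD} study H\"older stability in expectation over the parameters, and show that for smooth activations it deteriorates with the size of the set. Wu and Yang \cite{WY} obtain the exponent $1/(2k-1)$ for moments on the line. Indyk and Price \cite{IP} achieve stable sparse recovery on a planar grid, but the number of measurements grows with the resolution. Gribonval et al.\ \cite{GBKT} use about $k^2d$ random features and assume separated atoms. Balan, Haghani and Singh \cite{BHS} obtain bi-Lipschitz encoders by sorting, which is not integration of test functions.

We prove that a fixed, almost linear number of Lipschitz test functions attains any H\"older exponent below one, against all competing measures and with no separation assumption. Between particle measures we also find the order of the best exponent at a given width. It is governed by the box dimension of the underlying space.

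Several of the tools are borrowed. The covering argument of Section \ref{sec:particles} follows Hunt and Kaloshin \cite{HK} and Robinson \cite{robinson}. Their bounds lose a factor depending on a thickness exponent, which Lemma \ref{lem:dict} lets us avoid. That lemma uses the exponential shifts of Miller, Peng and Xu \cite{MPX}. Locating atoms through the kernel of a moment matrix is the idea of Prony's method \cite{KPRO}. Multiscale grids for the Wasserstein distance appear in \cite{IP}, and reusing coordinates periodically across scales goes back to Assouad \cite{assouad}. The main new steps are Proposition \ref{prop:rank}, a well-conditioned test for having few atoms that has almost linear size, and Section \ref{sec:all}, which controls cancellation between the infinitely many scales that share a coordinate.

Section 2 states the results and gives examples. Section 3 constructs the test functions that we need. Section 4 proves the theorems.

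\subsection{Notation List}

Throughout, $(E,\rho)$ is a compact metric space, scaled to have diameter at most one.

\begin{description}
\item[$|y|$, $\Lip$] The maximum norm on $\R^N$, and Lipschitz constants with respect to it.
\item[$n_E(r)$] The least size of an $r$-net, that is, of a subset within distance $r$ of every point of $E$. A set is \emph{$r$-separated} if distinct points of it are at distance at least $r$.
\item[$d$] The upper box dimension $\limsup_{r\to0}\log n_E(r)/\log(1/r)$.
\item[$\cP$, $\cP_k$, $\cU_k$] The Borel probability measures on $E$, those with support of size at most $k$, and those of the form $\frac1k\sum_{i=1}^k\delta_{x_i}$.
\item[$|\eta|_1$] The total variation norm of a signed measure. We call $\eta$ \emph{$K$-sparse} if its support has at most $K$ points.
\item[$\|\eta\|$] $\sup\{\int g\,d\eta:\Lip(g)\le1\}$, for $\eta(E)=0$.
\item[$W(\mu,\nu)$] The Wasserstein-1 distance, equal to $\|\mu-\nu\|$ by Kantorovich duality.
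\item[$C$, $c$] Positive constants that may change between lines. They may depend on $E$, $k$, the widths, the exponents and test functions already fixed, but not on scales, measures or target functionals. A constant with parameter subscripts, such as $C_{d,\theta}$, depends only on those parameters.
\end{description}

\section{Motivation, Main Results and Examples}

The hypotheses of \cite{KR} are separation and strong separation of points. We use a quantitative form of each.

\begin{definition}[Stable, Strongly Stable]
Let $\theta\in(0,1]$ and $\mathcal Q\subset\cP$. A map $\Phi\colon E\to\R^N$ is \emph{$\theta$-stable on $\mathcal Q$} if, for some $C$,
\begin{equation}\label{eq:stable}
W(\mu,\nu)\le C\,|\Phi^*\mu-\Phi^*\nu|^\theta
\end{equation}
for all $\mu,\nu\in\mathcal Q$. It is \emph{strongly $\theta$-stable on $\mathcal Q$} if \eqref{eq:stable} holds for all $\mu\in\mathcal Q$ and all $\nu\in\cP$.
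\end{definition}

Since $W\le1$, either property passes to smaller $\theta$. Strong stability is the relevant one when a belief state is not known in advance to have few modes. Polynomials, moment generating functions and networks with smooth activations do poorly even for the weaker property.

\begin{example}
Let $E=[0,1]$ and let $\Phi$ be of class $C^{2k-1}$. For small $r$, the signed measure
\[
\eta=2^{2-2k}\sum_{i=0}^{2k-1}(-1)^i\binom{2k-1}{i}\delta_{ir}
\]
is the difference of two members of $\cP_k$ whose supports are at distance $r$. Thus $\|\eta\|\ge r$, while the finite difference $\Phi^*\eta$ is $O(r^{2k-1})$. This familiar computation gives $\theta\le1/(2k-1)$ at every width. $\square$
\end{example}

Our main result removes this barrier.

\begin{theorem}\label{thm:strong}
Suppose $d<\infty$, $k\ge1$ and $0<\theta<1$. There is a Lipschitz map $\Phi\colon E\to\R^N$ that is strongly $\theta$-stable on $\cP_k$, with
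\[
N\le C_{d,\theta}\;k\;2^{13\sqrt{\log_2(2k)}} .
\]
\end{theorem}

The next theorem shows that this width is optimal up to a factor $k^{o(1)}$ when $d>0$. It also gives the trade-off between width and exponent for particle measures.

\begin{theorem}\label{thm:law}
\begin{enumerate}
\item[(a)] If $N\ge2k$ and $0<\theta<1-\dfrac{2kd}{N-2k+1}$, then some Lipschitz $\Phi\colon E\to\R^N$ is $\theta$-stable on $\cP_k$. For $\cU_k$, the single condition $0<\theta<1-2kd/N$ suffices.
\item[(b)] If $k\ge2$, $d>0$ and a Lipschitz $\Phi\colon E\to\R^N$ is $\theta$-stable on $\cU_k$, then $d<\infty$ and
\[
\theta\le\frac{N}{N+\lfloor k/2\rfloor d}.
\]
\end{enumerate}
In particular, for $k\ge2$, $d>0$ and $N\ge4k(d+1)$, the supremum $\theta_N$ of the attainable exponents, on either $\cP_k$ or $\cU_k$, satisfies
\[
\frac{kd}{4N}\le1-\theta_N\le\frac{4kd}{N}.
\]
\end{theorem}

For $k\ge2$, the two theorems give a dichotomy. If $d=\infty$, no finite list of Lipschitz test functions is stable with any exponent. If $d<\infty$, every exponent below one is attained in the strong sense.

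We turn to approximation. As \cite{KR} point out, test functions can be learned, so a lower bound should allow them to depend on the target and the accuracy. Set
\[
\Lambda_N(\epsilon)=\sup_F\ \inf\Big\{\Lip(f)\Lip(\Phi):\ \sup_{\mu\in\cP_k}|F(\mu)-f(\Phi^*\mu)|\le\epsilon\Big\}.
\]
Here $F$ ranges over the $1$-Lipschitz functions on $(\cP,W)$, and the infimum is over all Lipschitz $\Phi\colon E\to\R^N$ and $f\colon\R^N\to\R$.

\begin{theorem}\label{thm:net}
\begin{enumerate}
\item[(a)] Fix $\Phi$ as in Theorem \ref{thm:strong}. For every $1$-Lipschitz $F\colon\cP\to\R$ and $\epsilon>0$ there are ReLU networks $f_-,f_+$ with $\Lip(f_\pm)\le C\epsilon^{1-1/\theta}$ such that, for every $\nu\in\cP$,
\begin{gather*}
f_-(\Phi^*\nu)\le F(\nu)\le f_+(\Phi^*\nu),\\
f_+(\Phi^*\nu)-f_-(\Phi^*\nu)\le4\epsilon+C\epsilon^{1-1/\theta}\,W(\nu,\cP_k).
\end{gather*}
\item[(b)] If $k\ge2$, $d>0$ and $N\ge2k(d+1)$, then
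\[
\frac{\lfloor k/2\rfloor d}{N}\le\limsup_{\epsilon\to0}\frac{\log\Lambda_N(\epsilon)}{\log(1/\epsilon)}\le\frac{2kd}{N-2k(d+1)+1}.
\]
\end{enumerate}
\end{theorem}

\begin{example}
A deep set on $k$ points of $[0,1]^d$ is a distributional neural network on $\cU_k$. At width $4kd+1$, about twice the width used for injectivity in \cite{amir,DG}, Theorem \ref{thm:law} gives the worst-case exponent $1/2$ for every $k$. $\square$
\end{example}

\begin{example}
Let $\nu$ be any belief state, and let $\Phi$ be as in Theorem \ref{thm:strong}. If $\tilde\nu\in\cP$ satisfies $|\Phi^*\tilde\nu-\Phi^*\nu|\le\beta$, then comparing both measures with a point of $\cP_k$ nearest to $\nu$ gives
\[
W(\tilde\nu,\nu)\le C\big(\beta+W(\nu,\cP_k)\big)^\theta .
\]
Thus any solution of a convex feasibility problem recovers a belief that is close to having $k$ atoms. No sparsity constraint has to be imposed on $\tilde\nu$. $\square$
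\end{example}

\begin{remark}
We do not know whether the factor $2^{13\sqrt{\log_2(2k)}}$ can be removed, or the exact constant in $1-\theta_N\asymp kd/N$. The constructions are probabilistic. The constant in \eqref{eq:stable} depends on $k$, and we do not estimate it.
\end{remark}

\section{Background on Spaces}

In this section $d<\infty$. Hence $n_E(r)\le Cr^{-d'}$ on $(0,1]$ for each fixed $d'>d$. We use two elementary facts repeatedly. A ball of radius $R$ in a normed space of dimension $n$ is covered by at most $(1+2R/t)^n$ balls of radius $t$. A random variable with an independent summand uniform on $[-t,t]$ has density at most $1/(2t)$.

\subsection{Point Separation}

Fix an integer $K\ge2$. At each scale, logarithmically many Lipschitz functions separate all pairs of small sets.

\begin{lemma}\label{lem:dict}
For each $j\ge0$ there are a number $t_j$ and a nonempty family $\cB_j$ of $1$-Lipschitz functions $E\to[0,t_j]$, with
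\[
\#\cB_j\le C(j+1),\qquad \frac{c\,2^{-j}}{j+1}\le t_j\le2^{-j},
\]
that have the following property. If $A,A'\subset E$ are nonempty, $\#A+\#A'\le K$ and $\rho(A,A')\ge2^{-j}$, then some $b\in\cB_j$ equals $t_j$ on $A$ and $0$ on $A'$.
\end{lemma}

\begin{proof}
Put $s=2^{-j}$, let $Z$ be a smallest $(s/8)$-net, and set
\[
\lambda=\frac{s}{8\log(4\#Z)},\qquad u=\frac{\lambda}{4K}.
\]
Give each $z\in Z$ an exponential variable $T_z$ of mean $\lambda$ and a uniform sign $\chi_z$, all independent. The score of $z$ at $x$ is $\sigma_z(x)=T_z-\rho(x,z)$. Define the $2$-Lipschitz function
\[
h(x)=\max_{\chi_z=1}\sigma_z(x)-\max_{\chi_z=-1}\sigma_z(x),
\]
with $h=0$ if all signs agree.

Fix nonempty $A,A'$ of total size at most $K$ with $\rho(A,A')>s/2$. With probability at least $3/4$, every $T_z$ is at most $s/8$. The highest score at a point $x$ is at least $-s/8$, so the winner at $x$ is then within $s/4$ of $x$. In particular, no $z$ wins both at a point of $A$ and at a point of $A'$.

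For every real $y$ we have $\Pr(T_z>y+u)\ge e^{-u/\lambda}\Pr(T_z>y)$. Condition on the other scores and sum over $z$. This shows that the winner at a given point leads by more than $u$ with probability at least $e^{-u/\lambda}\ge1-1/(4K)$. With probability at least $1/2$, therefore, the two sets of winners are disjoint and every lead on $A\cup A'$ exceeds $u$. The signs are independent of the scores, so
\begin{equation}\label{eq:h}
h\ge u\text{ on }A,\qquad h\le-u\text{ on }A'
\end{equation}
with probability at least $2^{-K-1}$.

Let $Z'$ be a smallest $(u/4)$-net. Then $\log\#Z'\le C(j+1)$, and $Z'$ contains at most $(2\#Z'+1)^K$ such pairs $A,A'$. By a union bound, some list of at most $C(j+1)$ realizations of $h$ contains one satisfying \eqref{eq:h} for each of these pairs.

Finally, take $A,A'$ as in the statement and move their points to $Z'$. The new sets are at distance at least $s-u/2>s/2$. Some $h$ in the list therefore satisfies $h\ge u/2$ on the original $A$ and $h\le-u/2$ on the original $A'$. Take $t_j=u/4$, and let $\cB_j$ consist of the functions $\min\{\max\{h/2,0\},t_j\}$.
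\end{proof}

\subsection{Random Test Functions}

For $\alpha\in(0,1]$, define
\begin{equation}\label{eq:g}
g_\alpha=\sum_{j\ge0}2^{(1-\alpha)j}w_j\sum_{b\in\cB_j}\xi_{j,b}\,b,
\qquad w_j=\frac1{(j+1)(j+2)\#\cB_j},
\end{equation}
where the $\xi_{j,b}$ are independent and uniform on $[-1,1]$. For $b\in\cB_j$,
\[
|b(x)-b(y)|\le\min\{\rho(x,y),2^{-j}\}\le2^{-(1-\alpha)j}\rho(x,y)^\alpha .
\]
Every realization thus satisfies $|g_\alpha|\le1$ and $|g_\alpha(x)-g_\alpha(y)|\le\rho(x,y)^\alpha$.

\begin{lemma}\label{lem:random}
\begin{enumerate}
\item[(a)] If $\eta$ is $K$-sparse, $\eta(E)=0$, $|\eta|_1\le2$ and $\|\eta\|\ge2^{-j}$, then $\int g_1\,d\eta$ has density at most $C(j+1)^42^j$.
\item[(b)] Let $x_1,\dots,x_K$ be $2^{-j}$-separated. Conditionally on all but $K$ suitably chosen coefficients, the values $g_\alpha(x_i)$ are independent and uniform on subintervals of $[-1,1]$ of half-length $e_j\ge c\,2^{-\alpha j}(j+1)^{-4}$.
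\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a minimum spanning tree of $\supp\eta$. Deleting an edge $xy$ splits the support into two sets, and we write $A_{xy}$ for the one containing $x$. Since $\eta(E)=0$, every function $f$ satisfies
\[
\int f\,d\eta=\sum_{xy}\big(f(x)-f(y)\big)\,\eta(A_{xy}).
\]
Hence some edge, of length $\ell$ and with sides $A,A'$, has $\ell\,|\eta(A)|\ge2^{-j}/K$. Minimality of the tree gives $\rho(A,A')=\ell$, and $|\eta(A)|\le1$ gives $\ell\ge2^{-j}/K$.

Choose $i\ge0$ with $2^{-i}\le\ell<2^{1-i}$, so that $i\le j+C$. Lemma \ref{lem:dict} supplies $b\in\cB_i$ with $\int b\,d\eta=t_i\eta(A)$. The coefficient of $\xi_{i,b}$ in $\int g_1\,d\eta$ has absolute value $w_it_i|\eta(A)|\ge c\,2^{-j}(j+1)^{-4}$, which gives the density bound.

(b) Choose $b_i\in\cB_j$ equal to $t_j$ at $x_i$ and to $0$ at the other points. These functions are distinct. Once the remaining coefficients are fixed, $g_\alpha(x_i)$ is a constant plus $e_j\xi_{j,b_i}$, where $e_j=2^{(1-\alpha)j}w_jt_j$.
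\end{proof}

\subsection{Moment Matrices}

For a vector-valued function $v$ and $\mu\in\cP_k$, the matrix $\int vv^{T}d\mu$ has rank at most $k$. To use this as a test, we need $v$ with at least $2k$ coordinates. Generic coordinates have on the order of $k^2$ distinct products. Powers of one variable have only $O(k)$ products, but their high degree ruins the conditioning. We balance the two costs by using about $\sqrt{\log k}$ variables.

Set
\[
D=\big\lceil\sqrt{\log_2(2k)}\,\big\rceil,\qquad a=2^D,\qquad \Delta_k=aD,\qquad R_k=(2a)^D .
\]
Then $a^D\ge2k$, and
\begin{equation}\label{eq:sizes}
\Delta_k\le4\cdot2^{2\sqrt{\log_2(2k)}},\qquad 2k\le R_k\le8k\cdot2^{3\sqrt{\log_2(2k)}} .
\end{equation}
We abbreviate $\Delta=\Delta_k$. For $u\in[-1,1]^D$, let $v(u)\in\R^{a^D}$ list the monomials of degree less than $a$ in each variable. Distances and volumes in $\R^{a^D}$ are Euclidean.

\begin{lemma}\label{lem:volume}
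Let $u_1,\dots,u_{2k}$ be independent, each uniform on an axis-parallel cube of side $2e$ in $[-1,1]^D$. The $2k$-dimensional volume $V$ of the parallelepiped spanned by $v(u_1),\dots,v(u_{2k})$ satisfies
\[
\mathbb E\,V^{-1/(2\Delta)}\le C(1/e)^{k}.
\]
\end{lemma}

\begin{proof}
We use the inequality of Brudnyi and Ganzburg \cite{BG}. If $Q\subset\R^D$ is a convex body, $G\subset Q$ has positive measure, and $P$ is a polynomial of degree at most $\Delta$, then
\[
\sup_Q|P|\le\Big(\frac{4D\vol Q}{\vol G}\Big)^{\Delta}\sup_G|P| .
\]
Condition on $u_1,\dots,u_{i-1}$, and let $X_i$ be the distance of $v(u_i)$ from the span of the preceding vectors. This span is a proper subspace. A unit normal to it defines a polynomial $P$, with coefficient vector of norm one, such that $X_i\ge|P(u_i)|$.

Let $Q$ be the cube carrying $u_i$. Rescaling $Q$ to $[-1,1]^D$ and using equivalence of norms on polynomials gives $\sup_Q|P|\ge c\,e^\Delta$. The inequality above, applied to $G=Q\cap\{|P|\le t^\Delta\}$, yields $\Pr(X_i^{1/\Delta}\le t)\le Ct/e$. Integrating this bound, the conditional expectation of $X_i^{-1/(2\Delta)}$ is at most $C(1/e)^{1/2}$. Since $V=X_1\cdots X_{2k}$, the lemma follows by successive conditioning.
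\end{proof}

The moment matrix need not identify the support of $\mu$. It is enough that it leaves room for only $2k$ locations.

\begin{proposition}\label{prop:rank}
Let $\alpha\in(0,1]$ and $L=\lfloor12\Delta d/\alpha\rfloor+1$. There is an $\alpha$-H\"older map $\Theta\colon E\to[-1,1]^{LR_k}$ with the following property. For every $\mu\in\cP_k$ and $r\in(0,1]$ there is a closed set $G\supset\supp\mu$, covered by $2k$ balls of radius $r$, such that
\[
\nu(E\setminus G)\le C\,r^{-12\alpha\Delta}\,|\Theta^*\nu-\Theta^*\mu|\qquad\text{for all }\nu\in\cP .
\]
\end{proposition}

\begin{proof}
Take $K=2k$. Let $\psi_1,\dots,\psi_L\colon E\to[-1,1]^D$ have as their coordinates independent copies of $g_\alpha$, and write $v_\ell=v\circ\psi_\ell$. Let $\Theta$ list, for each $\ell$, the monomials in $\psi_\ell$ of degree less than $2a$ in each variable.

Put $s=2^{-j}$ and $\tau=s^{6\alpha\Delta}$, and let $Z_j$ be a smallest $s^{6\Delta}$-net. Call $j$ \emph{bad} if there are $2k$ points that are $2s$-separated, and subspaces $U_1,\dots,U_L$ of dimension at most $k$, such that $\dist(v_\ell(x),U_\ell)\le\tau$ for each of these points $x$ and each $\ell$. We show that almost surely only finitely many $j$ are bad.

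Suppose $j\ge1$ is bad, and move the points to $Z_j$. They remain $s$-separated. Each $\psi_\ell$ moves by at most $\tau$, so the new vectors $v_\ell(x_i)$ are within $C\tau$ of $U_\ell$. Split each vector into its components in $U_\ell$ and $U_\ell^\perp$, and expand the exterior product. Terms with more than $k$ factors from $U_\ell$ vanish. The volumes $V_\ell$ spanned by $v_\ell(x_1),\dots,v_\ell(x_{2k})$ therefore satisfy
\begin{equation}\label{eq:smallvol}
V_\ell\le C_k\tau^k\qquad(\ell=1,\dots,L).
\end{equation}

Now fix an $s$-separated $2k$-tuple in $Z_j$. For large $j$ we have $e_j\ge s^{2\alpha}$ in Lemma \ref{lem:random}(b). That lemma, Lemma \ref{lem:volume} and Markov's inequality give
\[
\Pr(V_\ell\le C_k\tau^k)\le C\tau^{k/(2\Delta)}s^{-2\alpha k}=Cs^{\alpha k}.
\]
These events are independent for different $\ell$. Choose $d'>d$ with $12\Delta d'<\alpha L$. There are at most $Cs^{-12\Delta d'k}$ tuples, so by \eqref{eq:smallvol} the probability that $j$ is bad is at most $Cs^{k(\alpha L-12\Delta d')}$. This is summable in $j$. By the Borel--Cantelli lemma, we may fix a realization and a $j_0$ such that no $j\ge j_0$ is bad.

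Given $\mu$ and $r$, take the least $j\ge j_0$ with $2s\le r$. Then $s\ge cr$. Let $U_\ell$ be the span of $v_\ell(\supp\mu)$, and set
\[
q(x)=\sum_{\ell=1}^L\dist(v_\ell(x),U_\ell)^2,\qquad G=\{q\le\tau^2\}.
\]
A maximal $2s$-separated subset of $G$ has fewer than $2k$ points, so $G$ has the required cover. The function $q$ vanishes on $\supp\mu$. It is a linear combination of the coordinates of $\Theta$, with coefficients bounded independently of $\mu$, because an orthogonal projection has entries in $[-1,1]$. Hence
\[
\tau^2\nu(E\setminus G)\le\int q\,d(\nu-\mu)\le C|\Theta^*\nu-\Theta^*\mu| .
\]
Since $\tau^2\ge c\,r^{12\alpha\Delta}$, the proof is complete.
\end{proof}

\subsection{Measures on Dyadic Grids}

Let $E=[0,1]^m$ with the maximum metric, and let $\Gamma_j=2^{-j}\mathbb Z^m\cap E$. The functions
\[
h_{j,z}(x)=\prod_{i=1}^m\max\{0,1-2^j|x_i-z_i|\},\qquad z\in\Gamma_j,
\]
form a partition of unity. For a signed measure $\zeta$, put $\pi_j\zeta=\sum_z(\int h_{j,z}\,d\zeta)\,\delta_z$. We identify measures on $\Gamma_j$ with vectors.

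The map $\pi_j$ preserves positivity and mass, does not increase $|\cdot|_1$, and multiplies sparsity by at most $2^m$. For $i\le j$ and $\eta(E)=0$, we also have
\begin{equation}\label{eq:grid}
\pi_i\pi_j=\pi_i,\qquad\|\zeta-\pi_j\zeta\|\le2^{-j}|\zeta|_1,\qquad|\pi_j\eta|_1\le C2^j\|\eta\| .
\end{equation}
The first holds because $h_{i,z}$ equals its multilinear interpolant on $\Gamma_j$. The second holds because $\pi_j$ moves mass by at most $2^{-j}$. The third holds because $\sum_z\pm h_{j,z}$ is $C2^j$-Lipschitz for every choice of signs.

\section{Universal Approximation Results}

\subsection{Particle Measures}\label{sec:particles}

\begin{proof}[Proof of Theorem \ref{thm:law}(a)]
Put $K=2k$ and $p=1/\theta$. Let $(\mathcal Q,n)$ be either $(\cP_k,K-1)$ or $(\cU_k,0)$. By hypothesis there is $d'>d$ with
\begin{equation}\label{eq:exponent}
(p-1)(N-n)>pKd' .
\end{equation}
In particular, $N-n>Kd'$. Let $\Phi$ consist of $N$ independent copies of $g_1$, so that $|\Phi^*\eta|\le\|\eta\|$.

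For $j\ge0$ and a parameter $\kappa\in(0,1]$, set
\[
H_j=\{\mu-\nu:\ \mu,\nu\in\mathcal Q,\ 2^{-j}\le W(\mu,\nu)<2^{1-j}\},\qquad\tau=\kappa2^{-pj}.
\]
Moving all atoms to a smallest $\tau$-net changes an element of $H_j$ by at most $2\tau$ in $\|\cdot\|$. For $\cU_k$ there are at most $n_E(\tau)^K$ outcomes. For $\cP_k$ the outcome has norm at most $4\cdot2^{-j}$ and lies in one of at most $n_E(\tau)^K$ subspaces of dimension at most $K-1$. In both cases, $H_j$ is covered by at most
\[
C\tau^{-Kd'}(2^{-j}/\tau)^n
\]
balls of radius $3\tau$. Choose a representative in $H_j$ from each ball that meets $H_j$.

By Lemma \ref{lem:random}(a), a given representative $\eta$ has $|\Phi^*\eta|\le7\tau$ with probability at most $C((j+1)^42^j\tau)^N$. The probability that this happens for some representative and some $j$ is at most
\[
C\kappa^{N-n-Kd'}\sum_{j\ge0}(j+1)^{4N}\,2^{-j[(p-1)(N-n)-pKd']}.
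\]
By \eqref{eq:exponent}, this is less than one for small $\kappa$. Fix a realization for which it does not happen. Every $\eta\in H_j$ is within $6\tau$ of a representative, so
\[
|\Phi^*\eta|\ge\tau\ge\kappa(\|\eta\|/2)^p .\qedhere
\]
\end{proof}

Both lower bounds follow from the next lemma. Its target functional is chosen before the test functions.

\begin{lemma}\label{lem:lower}
Let $k\ge2$, $h=\lfloor k/2\rfloor$ and $0<d''<d\le\infty$. For arbitrarily small $r$ there is a $1$-Lipschitz $F\colon\cP\to\R$ with the following property. For every Lipschitz $\Phi\colon E\to\R^N$, some $\mu,\nu\in\cU_k$ satisfy
\[
|F(\mu)-F(\nu)|=r/k,\qquad|\Phi^*\mu-\Phi^*\nu|\le C_{k,N}\Lip(\Phi)\,r^{1+hd''/N}.
\]
\end{lemma}

\begin{proof}
Let $P(r)$ be the largest size of an $r$-separated set, so that $P(r)\ge n_E(r)$. In such a set, choose a maximal collection of disjoint pairs $(x_i,y_i)$, $1\le i\le M$, with $\rho(x_i,y_i)<2r$. The unpaired points are $2r$-separated, so $2M\ge P(r)-P(2r)$. If $M\le r^{-d''}$ for all small dyadic $r$, summation would give $P(r)\le Cr^{-d''}$, contrary to $d''<d$. We may thus take $r$ arbitrarily small with $M>r^{-d''}$.

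Fix $o\in E$. For subsets $I,J\subset\{1,\dots,M\}$ of size $h$, let
\[
\mu_{IJ}=\frac1k\Big(\sum_{i\in I}\delta_{y_i}+\sum_{i\in J}\delta_{x_i}+(k-2h)\delta_o\Big).
\]
The difference of the measures belonging to two distinct ordered pairs is supported on the $r$-separated set, and has an atom $z$ of absolute mass at least $1/k$. Testing against $\max\{0,r-\rho(\cdot,z)\}$ shows that the two measures are at distance at least $r/k$.

Order the subsets linearly. Put $F(\mu_{IJ})=r/k$ if $I$ precedes $J$, and $F(\mu_{IJ})=0$ otherwise. This function is $1$-Lipschitz, so it has a $1$-Lipschitz extension to $\cP$.

Given $\Phi$, the vectors $u_I=\sum_{i\in I}(\Phi(y_i)-\Phi(x_i))$ lie in a cube of side $4hr\Lip(\Phi)$. There are $\binom Mh\ge(M/h)^h$ sets $I$. By the pigeonhole principle, some $I\ne J$ have
\[
|u_I-u_J|\le C_{k,N}\Lip(\Phi)\,rM^{-h/N}.
\]
Take $\mu=\mu_{IJ}$ and $\nu=\mu_{JI}$, for which $\Phi^*\mu-\Phi^*\nu=(u_I-u_J)/k$.
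\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}(b)]
Lemma \ref{lem:lower} and stability give $r/k\le Cr^{\theta(1+hd''/N)}$ for arbitrarily small $r$. Hence $\theta(1+hd''/N)\le1$ for every $d''\in(0,d)$, which is (b). For the final assertion of the theorem, note that $h\ge k/3$, $hd\le N/8$ and $N-2k\ge N/2$.
\end{proof}

\subsection{Spaces of Measures}\label{sec:all}

We now prove Theorem \ref{thm:strong}, first for $E=[0,1]^m$. Throughout this subsection, $\mu\in\cP_k$ and $\nu\in\cP$ are arbitrary, and
\[
\eta=\nu-\mu,\qquad w=\|\eta\|,\qquad y_j=|\pi_j\eta|_1 .
\]
The sequence $y_j$ is nondecreasing and bounded by $2$. Our first lemma measures a single scale with arbitrarily small loss.

\begin{lemma}\label{lem:single}
Let $\gamma\in(0,1]$ and $k'=2^mk$. There are an integer $n_1\le C_m\Delta_{k'}^2R_{k'}/\gamma$ and matrices $M_j\in[-1,1]^{n_1\times\Gamma_j}$, $j\ge0$, such that for all $j$, $\mu$ and $\nu$,
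\[
c\,2^{-\gamma j}y_j\le|M_j\pi_j\eta|\le y_j .
\]
\end{lemma}

\begin{proof}
Take $\Theta$ from Proposition \ref{prop:rank} for $k'$ atoms and $\alpha=\gamma/(24\Delta_{k'})$. Apply that proposition to $\pi_j\mu\in\cP_{k'}$ and $\pi_j\nu$, with $r=2^{-j-2}$. Each ball contains at most one grid point. Hence $\pi_j\eta=\zeta+\zeta'$, where $\zeta$ is $2k'$-sparse and
\[
|\zeta'|_1\le C2^{\gamma j/2}|\Theta^*\pi_j\eta| .
\]

Let $A$ be a matrix with $n=2k'+\lceil4k'm/\gamma\rceil$ rows, columns indexed by $\Gamma_j$, and independent entries uniform on $[-1,1]$. Put $t=\kappa2^{-\gamma j/2}$ with $\kappa\in(0,1]$. The $2k'$-sparse vectors $\xi$ with $|\xi|_1=1$ have a $t$-net of size at most $C(2^{mj}/t)^{2k'}$. Each such vector has an entry of absolute value at least $1/(2k')$, so $\Pr(|A\xi|\le2t)\le Ct^n$. The probability that this occurs somewhere on the net is at most
\[
C2^{2k'mj}t^{n-2k'}\le C\kappa .
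\]
For small $\kappa$, independent of $j$, we may therefore fix $A$ with $|A\xi|\ge t|\xi|_1$ for all $2k'$-sparse $\xi$.

Form $M_j$ by stacking $A$ and the matrix with columns $\Theta(z)$, $z\in\Gamma_j$. Its number of rows is as stated, and
\[
y_j\le t^{-1}\big(|A\pi_j\eta|+|\zeta'|_1\big)+|\zeta'|_1\le C2^{\gamma j}|M_j\pi_j\eta| .
\]
The upper bound holds because the entries of $M_j$ lie in $[-1,1]$.
\end{proof}

Infinitely many scales must share finitely many coordinates, so a coarse scale could cancel a fine one. The next lemma prevents this. Its first term has a large coefficient, but it is linear in the discrepancy and will be used only at very coarse scales.

\begin{lemma}\label{lem:coarse}
There is a Lipschitz map $\Phi_0$, with at most $C_m\Delta R_k$ coordinates, such that for all $j$, $\mu$ and $\nu$,
\[
y_j\le C2^{96\Delta j}|\Phi_0^*\eta|+C2^{-6j}w .
\]
\end{lemma}

\begin{proof}
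Take $\Theta$ from Proposition \ref{prop:rank} for $k$ atoms and $\alpha=1$. Put $K=2k\cdot4^m$ and $n=(m+4)K+1$. For $i\ge0$, let $A_i$ be an $n\times\Gamma_i$ matrix, with all entries of all these matrices independent and uniform on $[-1,1]$. Define
\[
\Psi(x)=\sum_{i\ge0}2^{-6i}A_i\pi_i\delta_x,\qquad T_J\zeta=\sum_{i=0}^J2^{-6i}A_i\pi_i\zeta,\qquad\Phi_0=(\Theta,\Psi).
\]
By \eqref{eq:grid}, $\Psi$ is Lipschitz, $T_J\pi_J=T_J$, $|T_J\zeta|\le2|\zeta|_1$, and
\begin{equation}\label{eq:tail}
|\Psi^*\eta-T_J\eta|\le C2^{-5J}w .
\end{equation}

Let $J=6j$. We claim that almost surely, for all large $j$, every $K$-sparse $\zeta$ on $\Gamma_J$ satisfies
\begin{equation}\label{eq:sparse}
|\pi_j\zeta|_1\le2^{4J}|T_J\zeta|+2^{-2J}|\zeta|_1 .
\end{equation}
By homogeneity it suffices to show that $|T_J\zeta|\ge2^{-4J}$ on the set $S_j$ of such $\zeta$ with $|\zeta|_1=1$ and $|\pi_j\zeta|_1>2^{-2J}$. This set contains a $2^{-4J}$-net of itself of size at most $C2^{(m+4)JK}$.

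For $\zeta\in S_j$, the vector $\pi_j\zeta$ is $2^mK$-sparse, so it has an entry of absolute value at least $c2^{-2J}$. The term $i=j$ then shows that each of the $n$ independent coordinates of $T_J\zeta$ has density at most $C2^{3J}$. Consequently
\[
\Pr\big(|T_J\zeta|\le3\cdot2^{-4J}\big)\le C2^{-Jn}.
\]
The union bound over the net is $C2^{-J}$, which is summable. Off this event, $|T_J\zeta|\ge2^{-4J}$ on all of $S_j$. The claim follows from the Borel--Cantelli lemma, and we fix a realization for which it holds.

Write $\beta=|\Phi_0^*\eta|$, and take $G$ from Proposition \ref{prop:rank} with $r=2^{-J}$. Then
\[
\sigma:=\nu(E\setminus G)\le C2^{12\Delta J}\beta .
\]
At most $4^m$ of the functions $h_{J,z}$ are nonzero on a given ball of radius $2^{-J}$. Thus $\zeta=\pi_J(\eta|_G)$ is $K$-sparse, and $|\pi_J\eta-\zeta|_1=\sigma$. By \eqref{eq:tail} and \eqref{eq:grid},
\[
|T_J\zeta|\le\beta+C2^{-5J}w+2\sigma,\qquad|\zeta|_1\le C2^Jw+\sigma .
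\]
Substituting into \eqref{eq:sparse} gives, for large $j$,
\[
y_j\le|\pi_j\zeta|_1+\sigma\le C2^{(4+12\Delta)J}\beta+C2^{-J}w .
\]
Here $(4+12\Delta)J\le96\Delta j$. The finitely many remaining $j$ follow from the monotonicity of $y_j$, after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
\emph{Step 1: the test functions on the cube.} We may assume $\theta\ge1/2$. Set
\[
\gamma=\frac{1/\theta-1}{101\Delta},\qquad q=\lceil4/\gamma^2\rceil,\qquad j_i=\lceil(1+\gamma)^i\rceil\quad(i\ge0).
\]
Then $\gamma<1/100$, $(1+\gamma)^q\ge4/\gamma$ and $j_{i+1}\le(1+\gamma)j_i+1$. With $M_j$ from Lemma \ref{lem:single}, define
\[
\phi_i(x)=\frac{2^{-j_i}}{(i+1)^2}\,M_{j_i}\pi_{j_i}\delta_x,\qquad
\Phi_b=\sum_{i\equiv b\ (\mathrm{mod}\ q)}\phi_i\quad(b=1,\dots,q).
\]
By \eqref{eq:grid}, $\Lip(\phi_i)\le C/(i+1)^2$. Hence $\Phi=(\Phi_0,\Phi_1,\dots,\Phi_q)$, with $\Phi_0$ from Lemma \ref{lem:coarse}, is Lipschitz. By \eqref{eq:sizes} and $\sqrt{\log_2(2k')}\le\sqrt m+\sqrt{\log_2(2k)}$, its width is at most
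\[
C_m\Delta R_k+qn_1\le C_{m,\theta}\,\Delta_k^3\Delta_{k'}^2R_{k'}\le C_{m,\theta}\,k\,2^{13\sqrt{\log_2(2k)}} .
\]

Put $\beta=|\Phi^*\eta|$. We must prove $\beta\ge c\,w^{1/\theta}$. It suffices to do so for $0<w\le w_0$, where $w_0<1$ is a fixed constant. Indeed, replacing $\nu$ by $\mu+w_0(\nu-\mu)$ multiplies both $\beta$ and $w$ by $w_0$. So write $w=2^{-T}$ and assume from now on that $T$ exceeds a large constant.

\emph{Step 2: one scale gives a large signal.} Let $i_0$ and $i_1$ be the first indices with $j_{i_0}\ge\gamma T$ and $j_{i_1}\ge T+2$, respectively. Then
\[
i_1\le C\log T,\qquad j_{i_1}\le2T,\qquad j_{i_0}\le2\gamma T,\qquad j_i-j_{i-1}\le2\gamma T\quad(i_0<i\le i_1).
\]
By \eqref{eq:grid}, $\|\eta-\pi_{j_{i_1}}\eta\|\le w/2$. Telescoping and using \eqref{eq:grid} again,
\[
\frac w2\le\|\pi_{j_{i_1}}\eta\|\le y_{j_{i_0}}+\sum_{i_0<i\le i_1}2^{-j_{i-1}}y_{j_i}
\le2^{2\gamma T}\sum_{i=i_0}^{i_1}2^{-j_i}y_{j_i}.
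\]
Some $i\in[i_0,i_1]$ therefore has $2^{-j_i}y_{j_i}\ge c\,w^{1+2\gamma}/\log T$. For this $i$, Lemma \ref{lem:single} and $j_i\le2T$ give
\begin{equation}\label{eq:signal}
|\phi_i^*\eta|\ge\frac{c\,w^{1+4\gamma}}{(\log T)^3}\ge w^{1+5\gamma}.
\end{equation}

\emph{Step 3: the other scales in the same block.} Every other index $l\equiv i\pmod q$ has $|l-i|\ge q$. If $l\ge i+q$, then $j_l\ge(4/\gamma)(j_i-1)\ge3T$, so
\begin{equation}\label{eq:fine}
\sum_{l\ge i+q}|\phi_l^*\eta|\le Cw^3 .
\end{equation}
If $l\le i-q$, then $j_l\le\gamma j_i/4+1\le\gamma T$. Monotonicity of $y_j$ and Lemma \ref{lem:coarse} give
\begin{equation}\label{eq:coarse}
\sum_{l\le i-q}|\phi_l^*\eta|\le2y_{\lceil\gamma T\rceil}\le Cw^{-96\Delta\gamma}\beta+Cw^{1+6\gamma}.
\end{equation}
The block $\Phi_b$ containing $\phi_i$ satisfies $|\Phi_b^*\eta|\le\beta$. Combining \eqref{eq:signal}, \eqref{eq:fine} and \eqref{eq:coarse},
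\[
w^{1+5\gamma}\le Cw^{-96\Delta\gamma}\beta+Cw^{1+6\gamma}.
\]
For small $w$ the last term is at most half of the left side. Therefore
\[
\beta\ge c\,w^{1+5\gamma+96\Delta\gamma}\ge c\,w^{1+101\Delta\gamma}=c\,w^{1/\theta}.
\]
This proves the theorem for the cube.

\emph{Step 4: general spaces.} Let $E$ have upper box dimension $d<\infty$. Choose $m$, depending only on $d$ and $\theta$, with $\sqrt\theta<1-2d/m$. Theorem \ref{thm:law}(a) for $\cU_1$ gives, after rescaling, a Lipschitz map $\iota\colon E\to[0,1]^m$ with
\[
\rho(x,y)\le C|\iota(x)-\iota(y)|^{\sqrt\theta}.
\]
It is a homeomorphism onto its image. An optimal coupling of the image measures $\iota_\#\mu$ and $\iota_\#\nu$ thus pulls back to a coupling of $\mu$ and $\nu$. By Jensen's inequality,
\[
W(\mu,\nu)\le C\,W(\iota_\#\mu,\iota_\#\nu)^{\sqrt\theta}.
\]
Composing $\iota$ with a strongly $\sqrt\theta$-stable map on the cube completes the proof.
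\end{proof}

\subsection{Output Networks}

\begin{proof}[Proof of Theorem \ref{thm:net}]
(a) Considering separately $W\le\epsilon$ and $W>\epsilon$, strong stability gives
\begin{equation}\label{eq:linear}
W(\mu,\nu)\le\epsilon+\lambda|\Phi^*\mu-\Phi^*\nu|,\qquad\lambda=C\epsilon^{1-1/\theta},
\end{equation}
for $\mu\in\cP_k$ and $\nu\in\cP$. Since $\cP_k$ is compact, it has a finite subset $\mathcal S$ such that each $\mu\in\cP_k$ satisfies $W(\mu,\mu')+\lambda|\Phi^*\mu-\Phi^*\mu'|\le\epsilon$ for some $\mu'\in\mathcal S$. Define
\begin{align*}
f_+(y)&=\min_{\mu'\in\mathcal S}\big(F(\mu')+\epsilon+\lambda|y-\Phi^*\mu'|\big),\\
f_-(y)&=\max_{\mu'\in\mathcal S}\big(F(\mu')-\epsilon-\lambda|y-\Phi^*\mu'|\big).
\end{align*}
These functions are $\lambda$-Lipschitz. They are built from affine functions by finitely many maxima and minima, so they are ReLU networks.

By \eqref{eq:linear}, $f_-(\Phi^*\nu)\le F(\nu)\le f_+(\Phi^*\nu)$ for all $\nu\in\cP$. By the choice of $\mathcal S$, both bounds are within $2\epsilon$ of $F$ on $\cP_k$. Their difference is $2\lambda\Lip(\Phi)$-Lipschitz in $\nu$, which gives the stated estimate on $\cP$.

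(b) If $\Phi$ is only $\theta$-stable on $\cP_k$, the same construction approximates $F$ within $2\epsilon$ on $\cP_k$. Thus $\Lambda_N(2\epsilon)\le C\epsilon^{1-1/\theta}$ for every $\theta$ allowed by Theorem \ref{thm:law}(a). Letting $\theta$ increase to $1-2kd/(N-2k+1)$ gives the upper bound.

For the lower bound, take $r$ and $F$ from Lemma \ref{lem:lower} and put $\epsilon=r/(4k)$. Suppose $f(\Phi^*\,\cdot\,)$ is within $\epsilon$ of $F$ on $\cP_k$. The two measures supplied by that lemma give
\[
\frac r{2k}\le|f(\Phi^*\mu)-f(\Phi^*\nu)|\le C_{k,N}\Lip(f)\Lip(\Phi)\,r^{1+hd''/N}.
\]
Hence $\Lambda_N(\epsilon)\ge c\,\epsilon^{-hd''/N}$ for arbitrarily small $\epsilon$. Now let $d''$ increase to $d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.

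\bibitem{assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{BHS} R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.} 7 (1973), 345--356.

\bibitem{DD} Y. Davidson and N. Dym. On the H\"older stability of multiset and graph neural networks. \emph{ICLR}, 2025.

\bibitem{DG} N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. \emph{Found. Comput. Math.} 25 (2025).

\bibitem{GBKT} R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.

\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12 (1999), 1263--1275.

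\bibitem{IP} P. Indyk and E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. \emph{STOC}, 2011.

\bibitem{KW} G. Kalai and A. Wigderson. Neighborly embedded manifolds. \emph{Discrete Comput. Geom.} 40 (2008), 319--324.

\bibitem{KR} M. A. Kouritzin and D. Richard. Universal approximation and the topological neural network. arXiv preprint, May 2023.

\bibitem{KPRO} S. Kunis, T. Peter, T. R\"omer and U. von der Ohe. A multivariate generalization of Prony's method. \emph{Linear Algebra Appl.} 490 (2016), 31--47.

\bibitem{ma} X. Ma, P. Karkus, D. Hsu, W. S. Lee and N. Ye. Discriminative particle filter reinforcement learning for complex partial observations. \emph{ICLR}, 2020.

\bibitem{MPX} G. L. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.

\bibitem{robinson} J. C. Robinson. Linear embeddings of finite-dimensional subsets of Banach spaces into Euclidean spaces. \emph{Nonlinearity} 22 (2009), 711--728.

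\bibitem{SNS} A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

\bibitem{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne and I. Posner. Universal approximation of functions on sets. \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.

\bibitem{zaheer} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov and A. Smola. Deep sets. \emph{NIPS}, 2017.

\end{thebibliography}
\end{document}
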